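# On the Extensions of Łukasiewicz Modal Logics of Knowledge and Qualitative Possibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Each consistent axiomatic extension $P$ of infinite-valued Łukasiewicz logic Ł has a modal logic of knowledge $MVS5(P)$ and a modal logic of belief $MVKD45(P)$. The latter is a notational variant of the logic that compares Zadeh's possibilities of fuzzy propositions. When $P$ is classical logic, every extension of either system is decidable and is given by finitely many additional axioms. We determine exactly when this remains true. It holds for $MVS5(P)$ iff $P$ differs from Ł, and for $MVKD45(P)$ iff $P$ is finite-valued. In every remaining case there are continuum many extensions, and one additional axiom can make the logic undecidable. In particular, some finitely based variety of monadic MV-algebras has an undecidable equational theory.

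## 1 INTRODUCTION

In Zadeh's theory, the possibility of a fuzzy proposition $A$ is $\sup_w\min(\pi(w),\|A\|_w)$, where $\pi$ is a possibility distribution [Zadeh, 78]. The logic $QFL_2$ of [Hájek et al., 94] compares such possibilities. That paper relates it to many-valued versions $MVS5$ and $MVKD45$ of the logics of knowledge and belief. It assumes a finite set of truth values and proposes removing this assumption as a task for the future.

The classical logics $S5$ and $KD45$ stay simple under any further postulate about knowledge or belief. All their normal extensions are finitely axiomatizable and decidable ([Scroggs, 51], [Nagle & Thomason, 85]), in contrast with those of $K$ [Isard, 77]. The axiomatic extensions of Ł are finitely axiomatizable and decidable too [Komori, 81]. One might therefore expect the same when the two kinds of logic are combined.

For $S5$ this is a question about the varieties of monadic MV-algebras, which were introduced in [Rutledge, 59]. Locally finite varieties are studied in [Di Nola & Grigolia, 04], and varieties over Chang's algebra in [Di Nola, Grigolia & Lenzi, 18]. The closest work is [Cimadamore & Díaz Varela, 14]. It deals mainly with finite width, that is, with a bound on the number of worlds. We impose no such bound and do not rely on these descriptions.

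Here we answer the question for both modal systems over all Łukasiewicz logics. Call a logic *tame* if each of its extensions is decidable and is obtained by adding finitely many axioms. Call it *wild* if it has $2^{\aleph_0}$ extensions and has an undecidable extension by a single axiom.

**Theorem 1.1** *Let $P$ be a consistent axiomatic extension of Ł.*

*(a) $MVS5(P)$ is tame if $P\neq Ł$, and wild if $P=Ł$.*

*(b) $MVKD45(P)$ is tame if $P$ is finite-valued, and wild otherwise.*

Thus, for qualitative possibility, the finiteness assumption of [Hájek et al., 94] marks exactly the boundary of the classical behaviour. Part (a) also says that a variety of monadic MV-algebras is finitely based and has a decidable equational theory whenever it satisfies some MV-equation that fails in $[0,1]$.

The source of wildness is topological. Worlds can be separated by a very small difference in truth value while being indistinguishable on a larger scale. Axioms can then describe how a space is glued from connected pieces, and derivability encodes the word problem of a group. In $MVS5(Ł)$ the larger scale is the truth value 1. In the possibilistic logic it can be supplied by the possibility degree of one world, which is why wildness appears earlier there.

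Our axioms are used in the manner of the characteristic formulas of [Jankov, 68]. The positive results use well-quasi-orders, as in [Fine, 71] and [Bezhanishvili & Hodkinson, 04].

Section 2 collects the propositional facts needed. Section 3 introduces the semantics and treats the finite-valued case. Section 4 proves the positive half of (a), and Section 5 proves both negative halves. Some remarks and questions close the paper.

## 2 THE PROPOSITIONAL CALCULI

The connectives $\neg$ and $\to$ are interpreted in $[0,1]$ by $1-x$ and $\min(1,1-x+y)$. The derived connectives $\wedge,\vee,\&,\oplus,\ominus$ are interpreted by
$$\min(x,y),\quad \max(x,y),\quad (x+y-1)^+,\quad \min(1,x+y),\quad (x-y)^+,$$
where $x^+=\max(x,0)$. In formulas, $nA$ and $A^n$ denote iterated $\oplus$ and $\&$. An empty conjunction is $True$ and an empty disjunction is $False$.

Ł is the set of 1-tautologies. The letter $P$ denotes a consistent set of propositional formulas containing Ł and closed under substitution and modus ponens. It is *finite-valued* if it is the logic of finitely many chains $V_n=\{0,1/n,\dots,1\}$. *Chang's logic* $Ch$ is Ł with the axiom $2(p^2)\leftrightarrow(2p)^2$. This axiom has value 1 whenever $p$ is within $1/4$ of 0 or 1.

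We use the following known facts; see [Cignoli, D'Ottaviano & Mundici, 00].

- **(F1)** Every $P$ is finitely axiomatizable. If $P$ is not finite-valued, then $P\subseteq Ch$ ([Komori, 81], [Di Nola & Lettieri, 94]). If it is finite-valued, all MV-chains validating it embed in a single $V_N$.
- **(F2)** If $B$ has value 1 under every evaluation in $[0,1]$ giving $A$ the value 1, then $A^N\to B$ belongs to Ł for some $N$.
- **(F3)** A subalgebra of the unit interval of an abelian lattice-ordered group with strong unit is the unit interval of the lattice-ordered subgroup it generates.
- **(F4)** A subalgebra of $[0,1]$ is either dense or one of the $V_n$.

A formula outside Ł fails on a non-empty open set. So if $P\ne Ł$, only finitely many subalgebras of $[0,1]$ validate $P$, and all of them are finite.

## 3 KRIPKE MODELS, FRAMES AND EXTENSIONS

Add a modality $\Diamond$ and put $\Box A=\neg\Diamond\neg A$. A *model* consists of a set $W$ of worlds, values in $[0,1]$ for the atoms at each world, and a map $\pi:W\to[0,1]$ attaining 1. Connectives are evaluated at each world, and
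$$\|\Diamond A\|=\sup_w\min(\pi(w),\|A\|_w).$$

**Definition 3.1** *$MVKD45(Ł)$ is the set of formulas having value 1 everywhere in all models. $MVS5(Ł)$ is defined in the same way from the models with $\pi\equiv1$. A* logic *is a set of formulas containing $MVKD45(Ł)$ and closed under substitution, modus ponens and necessitation. An* extension *of a logic is a logic containing it, and $\Lambda+\Sigma$ is the least logic containing $\Lambda\cup\Sigma$. We put*
$$MVS5(P)=MVS5(Ł)+P,\qquad MVKD45(P)=MVKD45(Ł)+P.$$

The comparison $A\lhd B$ of $QFL_2$ is $\Diamond A\to\Diamond B$, and $\Diamond A$ is equivalent to $True\lhd A$. All results on $MVKD45(P)$ can therefore be read as results on $QFL_2$ over $P$.

The logic $MVS5(Ł)$ is finitely axiomatizable, and its algebraic semantics is the variety of monadic MV-algebras; see [Castaño, Díaz Varela & Savoy, 24]. Its extensions correspond to the subvarieties.

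**Lemma 3.2** *Let $A$ have $r$ subformulas beginning with $\Diamond$. Any value of $A$ in a model is its value at $w_0$ in a model with worlds $w_0,\dots,w_{r+1}$ and $\pi(w_1)=1$. The condition $\pi\equiv1$ can be preserved.*

*Proof:* Identify a world with the tuple formed by its possibility and the values of the atoms of $A$. Replace the set of these tuples by its closure. By continuity and induction on subformulas, no value changes, and all suprema are now attained. Keep the given world, a world of possibility 1, and a witness for each supremum, allowing repetitions. ∎

Both logics over Ł are thus decidable. Their extensions by finitely many axioms are recursively enumerable.

To study arbitrary extensions we allow infinitesimals. Let ${}^*\mathbb R$ be a non-principal ultrapower of $\mathbb R$ over $\mathbb N$.

**Definition 3.3** *A* frame *is a triple $\langle W,\pi,\mathcal A\rangle$, where $\pi:W\to{}^*[0,1]$ attains 1 and $\mathcal A$ is an MV-algebra of functions $W\to{}^*[0,1]$. For each $f\in\mathcal A$, the maximum $\Diamond f=\max_w\min(\pi(w),f(w))$ must exist and belong to $\mathcal A$ as a constant function. An* $S5$-frame *is a frame with $\pi\equiv1$.*

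A formula is *refuted* in a frame if some valuation of its atoms in $\mathcal A$ gives it a value below 1 at some world. A *$\Lambda$-frame* refutes no member of $\Lambda$.

For $S5$, the next lemma also follows from the functional representation in [Castaño, Díaz Varela & Savoy, 24, Theorem 2.5].

**Lemma 3.4** *If $\Lambda$ is a logic and $A\notin\Lambda$, then $A$ is refuted in a $\Lambda$-frame. If $\Lambda\supseteq MVS5(Ł)$, this can be an $S5$-frame.*

*Proof:* For the second assertion, take $\pi\equiv1$ throughout. Let $B\in\Lambda$. We claim that in some finite model $B$ has value 1 everywhere and $A$ does not.

Suppose otherwise, and put $D=B\wedge\Box B$. Consider the models of the size given by Lemma 3.2 for $D\to A$. The values of $D$ and $A$ at $w_0$ are propositional truth functions of the finitely many values of atoms and of $\pi$. If $D$ has value 1 at $w_0$, then $B$ has value 1 at $w_0$ and at all worlds of positive possibility. Deleting the other worlds changes no values, so $A$ has value 1 at $w_0$. By (F2) and Lemma 3.2, $D^N\to A\in\Lambda$ for some $N$. Hence $A\in\Lambda$, a contradiction.

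Now enumerate $\Lambda$ as $B_1,B_2,\dots$. Choose such a model for each $B_1\wedge\dots\wedge B_j$ and take their ultraproduct. Let $\mathcal A$ consist of the functions defined by formulas. By Łoś's theorem this is a frame refuting $A$, and all members of $\Lambda$ define the function 1. Every valuation in $\mathcal A$ amounts to a substitution, so it is a $\Lambda$-frame. ∎

Both positive results follow from one criterion.

**Lemma 3.5** *Let $\Lambda_0$ be $MVKD45(P)$ or $MVS5(P)$, and consider its frames (only its $S5$-frames in the latter case). Suppose we are given:*

- *a decidable set of finite objects, called* types, *with a decidable well-quasi-order;*
- *a recursively enumerable relation "$\tau$ rejects $A$";*
- *for each frame, a downward closed set of types, said to be* admitted *by it.*

*If a frame refutes $A$ exactly when it admits a type rejecting $A$, then $\Lambda_0$ is tame.*

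*Proof:* For an extension $\Lambda$, let $T(\Lambda)$ be the set of types admitted by some $\Lambda$-frame under consideration. By Lemma 3.4, $A\notin\Lambda$ iff a member of $T(\Lambda)$ rejects $A$.

An infinite strictly increasing sequence of extensions would give an infinite strictly decreasing sequence of downward closed sets. This is impossible in a well-quasi-order. So $\Lambda$ is finitely axiomatizable over $\Lambda_0$, and hence recursively enumerable.

The complement of $T(\Lambda)$ is the upward closure of a finite set, so $T(\Lambda)$ is decidable. Thus the complement of $\Lambda$ is recursively enumerable as well. ∎

**Theorem 3.6** *If $P$ is finite-valued, then $MVKD45(P)$ is tame.*

*Proof:* By (F1), all functions in frames for this logic take values in a fixed $V_N$. A type is a finite list of pairs $(L_j,c_j)$, with $L_j$ a subalgebra of $V_N$ and $c_j\in V_N$, such that $\prod_jL_j$ with $\pi(j)=c_j$ is a frame. It rejects the formulas refuted in that frame. A frame $\langle W,\pi,\mathcal A\rangle$ admits it if $\prod_jL_j$ embeds in $\mathcal A$ preserving $\Diamond$.

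Put $\tau\le\tau'$ if the same pairs occur in both lists, each at least as often in $\tau'$. This is a well-quasi-order by Dickson's lemma. Repetition of coordinates shows that admitted types form a downward closed set.

A formula rejected by an admitted type is clearly refuted. Conversely, let a valuation refute $A$. Partition $W$ into sets $W_j$ according to the values of the atoms of $A$. Their characteristic functions belong to $\mathcal A$, since each singleton of $V_N$ has a definable characteristic function. Put $c_j=\Diamond\chi_{W_j}$. Let $L_j$ be generated by the constants of $\mathcal A$ and the values of these atoms on $W_j$. The functions having on each $W_j$ a constant value in $L_j$ form a subalgebra of $\mathcal A$ closed under $\Diamond$. It contains the valuation, and so gives an admitted type rejecting $A$. ∎

The proof also shows that, for $P$ the logic of $V_N$, our two systems consist of the formulas valid in the corresponding models of [Hájek et al., 94].

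## 4 THE LOGIC $MVS5$ OVER A PROPER EXTENSION OF ŁUKASIEWICZ LOGIC

**Theorem 4.1** *If $P\ne Ł$, then $MVS5(P)$ is tame.*

The proof occupies this section. A frame may have infinitely many scales of infinitesimals. We show that only a bounded number of them matter, and record the partitions of the worlds at these scales in a forest.

Fix an $S5$-frame $\langle W,1,\mathcal A\rangle$ validating $P$. As in [Cimadamore & Díaz Varela, 11], we pass to groups. Let $\mathcal G$ be the lattice-ordered group of functions generated by $\mathcal A$, and let $G$ be its subgroup of constants. By (F3), $\mathcal A=\{g\in\mathcal G:0\le g\le1\}$.

Every $g\in\mathcal G$ attains a maximum, which lies in $G$. Indeed, take the least integer $j$ with $g\le j+1$ and consider $(g-j)^+\in\mathcal A$. The same holds for minima.

Let $H_0$ be the group of infinitesimals of $G$. By Section 2, $G/H_0=\frac1n\mathbb Z$, with $n$ bounded in terms of $P$. For a convex subgroup $H\subseteq H_0$, the rational multiples of 1 that exist in $G/H$ form a group $\frac1{d(H)}\mathbb Z$. If $H\subseteq H'\subseteq H_0$, then $d(H)$ divides $d(H')$, and $d(H_0)=n$. Put
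$$\widetilde H=\{x\in{}^*\mathbb R:\ N|x|<\varepsilon\text{ for all }N\in\mathbb N\text{ and all positive }\varepsilon\in G\setminus H\}.$$
This is a convex subgroup of ${}^*\mathbb R$. It increases with $H$, and $\widetilde H\cap G=H$.

**Lemma 4.2** *Let $g\in\mathcal G$, $b\in G$ and $m\ge1$. If $mg(w)\equiv b$ modulo $\widetilde H$ for some $w$, then $b\in mG+H$.*

*Proof:* Let $e\in G$ be the maximum of $f=g\wedge(b-(m-1)g)$. Everywhere $mf\le(m-1)g+(b-(m-1)g)=b$. Moreover, $mf(w)\equiv b$. Since $mf(w)\le me\le b$, we get $b-me\in\widetilde H\cap G=H$. ∎

The standard parts of the values of $\mathcal A$ at a world form an algebra validating $P$, so they are rational. Lemma 4.2 with $H=H_0$ then gives
$$\operatorname{st}g(w)\in\tfrac1n\mathbb Z\qquad(g\in\mathcal G,\ w\in W).\tag{1}$$

Each value of $d$ is taken on a largest convex subgroup of $H_0$, namely the union of those on which it is taken. Call these subgroups *critical*. Similar subgroups occur in the model theory of ordered abelian groups [Schmitt, 82]. List the critical subgroups together with $\{0\}$ as
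$$H_0\supsetneq H_1\supsetneq\dots\supsetneq H_k=\{0\},\qquad d_i=d(H_i).$$
All are critical, except for $H_k$ when $k\ge1$ and $d_k=d_{k-1}$. For fixed $P$, only finitely many sequences $(d_0,\dots,d_k)$ can occur. By construction, for convex $J$,
$$H_i\subsetneq J\subseteq H_{i-1}\quad\text{implies}\quad d(J)=d_{i-1}.\tag{2}$$

Let $\mathcal B_i$ consist of the sets $U\subseteq W$ such that $\varepsilon\chi_U\in\mathcal G$ for some positive $\varepsilon\in G\setminus H_i$. In that case $t\chi_U\in\mathcal G$ for all $t$ in the convex subgroup generated by $\varepsilon$: for $0\le t\le N\varepsilon$, use $t\wedge N\varepsilon\chi_U$. Thus $\mathcal B_0\subseteq\dots\subseteq\mathcal B_k$ are Boolean algebras. Write $w\sim_iw'$ if no member of $\mathcal B_i$ separates the two worlds.

**Lemma 4.3** *If $H_i$ is critical and $w\sim_iw'$, then $g(w)$ and $g(w')$ have the same sign modulo $\widetilde H_i$, for every $g\in\mathcal G$.*

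*Proof:* Otherwise we may assume $g(w)\le0<g(w')$ modulo $\widetilde H_i$. Some multiple of $g(w')$ is then at least a positive $\varepsilon\in G\setminus H_i$. Let $J$ be the convex subgroup of $G$ generated by $\varepsilon$.

There are $m\ge2$ and a positive $b\in J$ with $b\notin mG+H_i$. If $i=0$, then $J=G$, and we take $m=2$ and $b$ of standard part $1/n$. If $i>0$, take $m=d_{i-1}$. By (2), $1-me\in J\cap H_{i-1}$ for some $e\in G$. Then $b=|1-me|$ works, because $d_i<m$.

Replace $g$ by a multiple with $g(w')\ge b$. Then $h=mg-b$ is positive at $w'$ and negative at $w$. By Lemma 4.2, $\delta=\min|h|$ is not in $H_i$. Since $h^+\wedge\delta=\delta\chi_{\{h>0\}}$, a member of $\mathcal B_i$ separates the worlds, a contradiction. ∎

A *zero set* is a set $Z(f)=\{w:f(w)=0\}$ with $0\le f\in\mathcal G$. Finite unions and intersections of zero sets are zero sets.

**Lemma 4.4** *Let $U$ be an atom of $\mathcal B_k$. If two zero sets cover $U$ and both meet $U$, then they have a common point in $U$. In particular, if $g\in\mathcal G$ takes on $U$ a value $\le t$ and a value $\ge t$, where $t\in G$, then it takes the value $t$ on $U$.*

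*Proof:* Let the sets be $Z(f)$ and $Z(f')$, and let $\varepsilon\chi_U\in\mathcal G$ with $\varepsilon>0$. If there is no common point in $U$, then $\delta=\min(f+f'+\varepsilon\chi_{W\setminus U})$ is positive. Now
$$f\wedge\delta\wedge\varepsilon\chi_U=\min(\delta,\varepsilon)\,\chi_{U\cap Z(f')},$$
so $U$ is not an atom. For the last assertion use $(g-t)^+$ and $(t-g)^+$. ∎

Call an atom $U$ of $\mathcal B_k$ *long* if some $g\ge0$ in $\mathcal G$ vanishes outside $U$ and takes both zero and positive values on $U$.

**Definition 4.5** *A* type *consists of one of the finitely many possible sequences $(d_0,\dots,d_k)$ and a finite non-empty forest, with roots on level 0 and all leaves on level $k$. If $k\ge1$ and $d_k=d_{k-1}$, some leaves may be* marked.

*A frame* admits *the type if it has this sequence and the nodes $v$ of each level $i$ can be assigned non-empty sets $U_v\in\mathcal B_i$ so that:*

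- *the sets of the roots partition $W$;*
- *the sets of the children of a non-leaf $v$ partition $U_v$;*
- *the set of each marked leaf includes a long atom.*

Put $\tau\le\tau'$ if the sequences agree and there is an injection of nodes that preserves levels and parents and sends marked leaves to marked leaves. By Higman's lemma [Higman, 52] and induction on the height, this is a well-quasi-order.

The admitted types form a downward closed set. To discard a subtree, add the set of its top node to all sets along a branch from a retained sibling to a retained leaf. Here roots count as siblings.

We next define when a type rejects a formula $A$ with $s$ atoms. List the subformulas of $\Diamond\neg A$ beginning with $\Diamond$ as $\Diamond B_1,\dots,\Diamond B_r$, inner ones first, so that $B_r=\neg A$. The value of $B_j$ is a truth function $h_j(c,x)$ of the values $x$ of the atoms and the values $c_1,\dots,c_{j-1}$ of the earlier modal subformulas. Put
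$$F=\{(c,x)\in[0,1]^{r+s}:h_j(c,x)\le c_j\text{ for all }j\},$$
$$F_j=\{(c,x)\in F:h_j(c,x)=c_j\}.$$
By induction on $j$, a valuation $a\in\mathcal A^s$ refutes $A$ iff there is $c\in G^r$ such that
$$c_r>0,\quad\text{all }(c,a(w))\text{ lie in }F,\quad\text{each }F_j\text{ contains some }(c,a(w)).\tag{3}$$

Truth functions are piecewise linear with integer coefficients. We can therefore compute a finite set of integer affine forms in $(c,x)$, including $c_r$, such that $F$ and all $F_j$ are unions of *cells*. A cell is a non-empty subset of $\mathbb R^{r+s}$ obtained by prescribing the sign, $-$, $0$ or $+$, of each form.

Sign conditions can be read in any ordered abelian group with a distinguished element $1>0$. By Fourier–Motzkin elimination, a finite system solvable in such a group is solvable in $\mathbb Q$. So inclusions between sets defined by such conditions transfer from $\mathbb R$ to these groups. For a solvable system, the equations alone define the affine hull of the solution set, and weakening the strict inequalities defines its closure.

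**Definition 4.6** *A* certificate *for $A$ over $\tau$ is obtained by replacing each marked leaf by a finite non-empty sequence of sibling leaves, and assigning a cell $\rho_v$ to each node of the resulting forest, subject to the following conditions.*

*(C1) If $v$ is a child of $u$, then $\rho_u\subseteq\overline{\rho_v}$.*

*(C2) For each level $i$, the set*
$$\sigma_i=\{(c,(x_v)_v):(c,x_v)\in\rho_v\text{ for all }v\text{ on level }i\}$$
*is non-empty, and its affine hull contains a point with coordinates in $\frac1{d_i}\mathbb Z$. For $i=0$, such a point lies in $\sigma_0$ itself.*

*(C3) The cells of the leaves lie in $F\cap\{c_r>0\}$, and each $F_j$ includes one of them.*

*(C4) The cells of any two consecutive members of a sequence lie in the closure of a common cell contained in $F$.*

*The type $\tau$* rejects *$A$ if such a certificate exists.*

Rejection is recursively enumerable. Two lemmas remain.

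**Lemma 4.7** *If the frame refutes $A$, it admits a type rejecting $A$.*

*Proof:* Take $a,c$ as in (3), and a finite set $S$ of worlds containing a witness for each $F_j$. Let $\rho_i(w)$ be the cell given by the signs of the forms at $(c,a(w))$ modulo $\widetilde H_i$. Then $\rho_{i-1}(w)\subseteq\overline{\rho_i(w)}$. Any closed union of cells containing $(c,a(w))$ includes $\rho_k(w)$. Also $c_r>0$ on $\rho_k(w)$, since $\widetilde H_k\cap G=\{0\}$.

*Construction of the forest.* For the critical $H_i$, choose successively finer partitions of $W$ into members of $\mathcal B_i$. Choose them so that all blocks meet $S$ and their traces on $S$ are the $\sim_i$-classes of $S$. The blocks are the nodes of level $i$. Attach to each node $v$ a world $w_v\in S\cap U_v$.

If $H_k$ is not critical, we must still divide each block $U_u$ of level $k-1$. Suppose first that $\mathcal B_k$ has infinitely many members below $U_u$. Divide $U_u$ into $|S\cap U_u|$ non-empty members of $\mathcal B_k$. Attach the worlds of $S\cap U_u$ bijectively to these unmarked leaves. A leaf's set need not contain the world attached to it.

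Otherwise, divide $U_u$ into its finitely many atoms $U$, and treat them as follows.

- If $U$ misses $S$, it is an unmarked leaf with any world of $S\cap U_u$ attached.
- If $U$ meets $S$ and $\rho_k$ is constant on $S\cap U$, it is an unmarked leaf with a world of $S\cap U$ attached.
- If $\rho_k$ is not constant on $S\cap U$, it is a marked leaf.

In the last case, there are $g\in\mathcal G$ and $w,w'\in U$ with $g(w)\le0<g(w')$ modulo $\widetilde H_k$. After multiplying $g$, we have $g(w)<\delta<g(w')$ for some positive $\delta\in G$. With $\varepsilon>0$ and $\varepsilon\chi_U\in\mathcal G$, the function $(g-\delta)^+\wedge\varepsilon\chi_U$ shows that $U$ is long.

The zero sets $\{w:(c,a(w))\in\overline\rho\}$, for cells $\rho\subseteq F$, cover $U$. By Lemma 4.4, their non-empty traces on $U$ have a connected intersection graph. Hence some finite sequence of worlds of $U$ passes through all of $S\cap U$, with consecutive worlds in a common such set. Replace the marked leaf by a sequence of leaves with these worlds attached.

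*Verification.* Put $\rho_v=\rho_i(w_v)$ for $v$ on level $i$. If $v$ is a child of $u$, then $w_v\sim_{i-1}w_u$. Lemma 4.3 gives $\rho_u=\rho_{i-1}(w_v)$, and (C1) follows. Each $\rho_k(w)$ with $w\in S$ is the cell of a leaf, by Lemma 4.3 if $H_k$ is critical and by construction otherwise. This gives (C3). Condition (C4) holds by construction.

For (C2), the tuple $(c,(a(w_v))_v)$ satisfies the conditions defining $\sigma_i$ modulo $\widetilde H_i$. So $\sigma_i\neq\emptyset$. For $i=0$, its standard part is the required point, by (1).

Now consider the equations of $\sigma_i$. With $c$ fixed, they split into one system for each $x_v$, with an integer matrix and right-hand sides in $G$. Put such a system in Smith normal form, $m_jy_j=b_j$. Modulo $\widetilde H_i$ it has a solution whose coordinates are values at $w_v$ of functions in $\mathcal G$. If $m_j=0$, this gives $b_j\in H_i$. If $m_j>0$, Lemma 4.2 gives $b_j\in m_jG+H_i$. Thus all equations of $\sigma_i$ have a common solution in $G/H_i$.

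Finally, regard $c$ as unknown too, and put the whole system in Smith normal form. The right-hand sides are now integers. By the definition of $d_i$, solvability in $G/H_i$ implies solvability in $\frac1{d_i}\mathbb Z$. ∎

**Lemma 4.8** *If the frame admits a type rejecting $A$, it refutes $A$.*

*Proof:* Fix the sets $U_v$ and a certificate. For $1\le i\le k$, choose a positive $\varepsilon_i\in H_{i-1}\setminus H_i$ such that $\varepsilon_i\chi_{U_v}\in\mathcal G$ for all $v$ on level $i$. Let $J_i$ be the convex subgroup it generates. Put $J_0=G$ and $J_{k+1}=\{0\}$. Then, for $0\le i\le k$, we have $J_{i+1}\subsetneq J_i$ and, using (2), $d(J_{i+1})=d_i$. Moreover,
$$t\chi_{U_v}\in\mathcal G\qquad(t\in J_i,\ v\text{ on level }i).\tag{4}$$

*A lifting observation.* Let $J'\subseteq J\subseteq H_0$ be convex. Let $E$ be a rational affine space containing a point $b$ with coordinates in $\frac1{d(J')}\mathbb Z$. If a tuple $y$ over $G$ lies in $E$ modulo $J$, then some $y'\equiv y\pmod J$ lies in $E$ modulo $J'$.

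Indeed, take a basis $(z_j)$ of the lattice of integer vectors parallel to $E$. It extends to a basis of the full integer lattice. Since $G/J$ is torsion-free, $y=b+\sum t_jz_j$ there. The point $b$ exists in $G/J'$, so it suffices to lift the $t_j$.

*Choice of constants.* Regard a tuple of level $i-1$ as one of level $i$ by repeating the coordinates of each node for its children. Then $\sigma_{i-1}\subseteq\overline{\sigma_i}$, by (C1). We construct tuples $y^i$ over $G$ with
$$y^i\in\sigma_i\pmod{J_{i+1}},\qquad y^i\equiv y^{i-1}\pmod{J_i}\quad(i\geq 1).$$
Condition (C2) supplies $y^0$. Given $y^{i-1}$, lift it to a tuple $y'$ in the affine hull of $\sigma_i$ modulo $J_{i+1}$. Subtract a rational point of $\sigma_{i-1}$ from a rational point of $\sigma_i$, and let $z$ be a positive multiple of the difference with integer coordinates. Put $y^i=y'+\eta z$, with $0<\eta\in J_i$.

A defining form of $\sigma_i$ is of one of three kinds.

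- It vanishes on $\sigma_i$. Then it vanishes at $y^i$ modulo $J_{i+1}$.
- It does not vanish on $\sigma_{i-1}$. Then it has the required sign at $y^i$ already modulo $J_i$.
- It vanishes on $\sigma_{i-1}$ but not on $\sigma_i$. Then its value at $y'$ lies in $J_i$, and its linear part at $z$ is a non-zero integer of the required sign.

So any sufficiently large $\eta\in J_i$ works.

If there are marked leaves, we modify the last step. Since $d_k=d_{k-1}$, we can take $y'$ exactly in the affine hull of $\sigma_{k-1}$. Forms of the third kind then vanish at $y'$, so every positive $\eta\in J_k$ works. The coordinates of sibling leaves in $y^k$ differ by $\eta$ times an integer vector. For each marked $v$, let $g_v$ witness a long atom in $U_v$. Choose $\eta\le\max g_v$ for all these $v$.

*The valuation.* Write $y^k=(c,(x_v)_v)$. Let $a_0$ have the value $x_v$ on $U_v$ for each leaf $v$, using the first member of the sequence when $v$ is marked. Adding the increments $y^i-y^{i-1}$ level by level shows, by (4), that $a_0\in\mathcal G^s$.

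For a marked $v$, let the coordinates of its sequence be $x^0,\dots,x^M$, with $x^j-x^{j-1}=\eta z_j$. Add to $a_0$ the function
$$\sum_{j=1}^M\big((Mg_v-(j-1)\eta)^+\wedge\eta\big)\,z_j .$$
It vanishes outside the long atom. On that atom, the resulting values lie on the segments joining consecutive $x^j$. Each $x^j$ is attained, because $Mg_v$ takes the value $j\eta$ by Lemma 4.4.

Let $a$ be the result of doing this for all marked leaves. Closures of cells are convex and $F$ is closed. So (C3) and (C4) give (3). In particular $a$ takes values in the unit cube, whence $a\in\mathcal A^s$. ∎

Lemmas 3.5, 4.7 and 4.8 prove Theorem 4.1.

**Remark 4.9** The number $n$ and the partition into Boolean parts would not suffice as invariants, even with two worlds. Let $\varepsilon$ be a positive infinitesimal. Let $G$ be generated by $\varepsilon$, $\varepsilon^2$ and either $1/2$ or $(1-\varepsilon)/2$. Take the pairs in the unit interval of $G$ that differ by an integer multiple of $\varepsilon^2$. Both frames have $n=2$ and no non-constant Boolean function. Yet $\neg(\Diamond(p^2)\wedge\Diamond((\neg p)^2))$ is refuted only in the first, since only there can a pair have values on opposite sides of $1/2$.

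## 5 POLYHEDRA AND UNDECIDABLE EXTENSIONS

In this section $\Lambda_0$ is either $MVS5(Ł)$, the *first case*, or $MVKD45(Ch)$, the *second case*. Finite simplicial complexes are identified with their polyhedra. For the elementary topology used, see [Hatcher, 02].

**Definition 5.1** *A* cover *$\mathcal X=(X_1,\dots,X_m)$ is a non-empty list of non-empty connected subcomplexes whose union is a finite complex $X$. For covers $\mathcal X$ and $\mathcal Y=(Y_1,\dots,Y_{m'})$, write $\mathcal X\to\mathcal Y$ if there are a continuous $f:X\to Y$ and a surjection $s:\{1,\dots,m\}\to\{1,\dots,m'\}$ with $f(X_i)\subseteq Y_{s(i)}$ for all $i$.*

Let $V$ be the vertex set of $X$. We use atoms $p_1,\dots,p_m$, atoms $q_v$ for $v\in V$, and an atom $z$. Write $A\succ B$ for $A\ominus(B\ominus A)$. This formula has positive value iff the value of $A$ exceeds half the value of $B$. For non-empty $\sigma\subseteq V$, put
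$$E_i=p_i\ominus\bigvee_{j\ne i}p_j,\qquad Q=\bigvee_{v\in V}q_v,\qquad D_\sigma=Q\ominus\bigwedge_{v\in\sigma}q_v .$$
At most one $E_i$ is positive at any world. In the first case, let
$$U=True,\qquad\alpha=\bigwedge_i\Diamond E_i.$$
In the second case, let
$$U=\Diamond(z\oplus z),\qquad\alpha=(\Diamond z\succ U)\wedge\bigwedge_i\big(\Diamond(U\oplus E_i)\ominus U\big).$$
In both cases, define
$$\gamma=(Q\succ U)\wedge\bigvee_i\Big(E_i\wedge\bigwedge_{\sigma\notin X_i}(D_\sigma\succ U)\Big),\qquad Ax(\mathcal X)=\neg(\alpha\wedge\Box\gamma).$$
The inner conjunction ranges over the non-empty subsets of $V$ that are not simplices of $X_i$.

**Theorem 5.2** *For every cover $\mathcal X$ and every set $\mathcal K$ of covers,*
$$Ax(\mathcal X)\in\Lambda_0+\{Ax(\mathcal Y):\mathcal Y\in\mathcal K\}\quad\text{iff}\quad\mathcal X\to\mathcal Y\text{ for some }\mathcal Y\in\mathcal K.$$

The theorem follows from Lemmas 5.3 and 5.4 below. First we spell out what a refutation means. Under a fixed valuation we let formulas stand for their values, and write $u$ for the constant value of $U$. Note that $\alpha>0$ implies $u>0$. The *leading set* at a world is
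$$L=\{v\in V:q_v\ge Q-u/2\}.$$
We have $\sigma\subseteq L$ iff $D_\sigma\le u/2$. Hence, in a frame or in a model where the suprema are attained, $Ax(\mathcal X)$ is refuted iff $\alpha>0$ and every world of possibility 1 satisfies
$$Q>u/2,\text{ and for some }i,\ E_i>0\text{ and }L\text{ is a simplex of }X_i.\tag{5}$$

**Lemma 5.3** *If $\mathcal X\to\mathcal Y$, then $Ax(\mathcal X)\in\Lambda_0+Ax(\mathcal Y)$.*

*Proof:* Let $f,s$ be given. The simplicial approximation theorem provides a simplicial map from an iterated barycentric subdivision of $X$ to $Y$ that sends each $x$ into the smallest closed simplex containing $f(x)$. This map still sends $X_i$ into $Y_{s(i)}$. So it suffices to treat a simplicial map and a single barycentric subdivision.

By Lemma 3.4, we need only turn a valuation refuting $Ax(\mathcal X)$ in a frame into one refuting $Ax(\mathcal Y)$ in the same frame. We leave $z$, and hence $u$, unchanged.

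*Simplicial maps.* Put
$$p'_j=\bigvee_{s(i)=j}E_i,\qquad q'_{v'}=\bigvee_{f(v)=v'}q_v.$$
Then $E'_j=p'_j$. Since $s$ is onto, $\alpha'>0$. At a world satisfying (5), we have $Q'=Q$ and $L'=f(L)$, which is a simplex of $Y_{s(i)}$.

*Subdivision.* The vertices of $Y$ are the simplices $\sigma$ of $X$, and the simplices of $Y_i$ are the chains of simplices of $X_i$. Keep the $p_i$, and let $q'_\sigma$ be the value of the formula
$$4|V|\Big(\big(\bigwedge_{v\in\sigma}q_v\ominus\bigvee_{v\notin\sigma}q_v\big)\wedge\big((U\ominus D_\sigma)\ominus D_\sigma\big)\Big).$$
Consider a world satisfying (5). If $q'_\sigma>0$, then $\sigma\subseteq L$, and all $q_v$ with $v\in\sigma$ exceed all the others. These $\sigma$ therefore form a chain of simplices of $X_i$.

List the values $q_v$ as $t_1\ge\dots\ge t_{|V|}$, and put $t_{|V|+1}=0$. Since $t_1>u/2$, there is a first $j$ with $t_j-t_{j+1}\ge u/(4|V|)$. The set $\sigma$ of the first $j$ vertices has $D_\sigma\le u/4$. So it is a simplex of $X_i$, and $q'_\sigma\ge u$.

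Thus $Q'\ge u>0$, and each member $\sigma$ of $L'$ has $q'_\sigma>0$. Hence $L'$ is a simplex of $Y_i$, and (5) holds for $\mathcal Y$. ∎

**Lemma 5.4** *For each cover $\mathcal X$ there is an extension $\Lambda_{\mathcal X}$ of $\Lambda_0$ such that $Ax(\mathcal X)\notin\Lambda_{\mathcal X}$, and such that $Ax(\mathcal Y)\notin\Lambda_{\mathcal X}$ implies $\mathcal X\to\mathcal Y$.*

*Proof:* Let $\widehat X$ be the disjoint union of the $X_i$, and let $0<t<1/2$. In the first case, put $W=\widehat X$, $\pi\equiv1$ and $\delta=1$. In the second case, add an isolated world $o$, and put $\pi=1$ on $\widehat X$ and $\pi(o)=\delta=t$.

For an integer $k\ge1$, call a continuous function $W\to[0,1]$ *$k$-regular* if:

- its values at two copies of the same point of $X$ differ by at most $kt^2$;
- each of its values is within $k\delta$ of $\{0,1\}$.

Put $A\in\Lambda_{\mathcal X}$ if, for every $k$ and all sufficiently small $t$, the formula $A$ has value 1 everywhere under every valuation by $k$-regular functions.

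*This is an extension of $\Lambda_0$.* Closure under modus ponens and necessitation is clear. Negation preserves $k$-regularity, and an implication between $k$-regular functions is $2k$-regular. If $g$ is $k$-regular, so is the constant $\Diamond g$, since it equals $\delta$ or a value of $g$. These bounds do not depend on $t$, which gives closure under substitution.

All models used are real-valued, with $\pi\equiv1$ in the first case. In the second case, Chang's axiom holds as soon as $kt\le1/4$. Thus $\Lambda_0\subseteq\Lambda_{\mathcal X}$.

*It omits $Ax(\mathcal X)$.* Let $p_i$ be $t^2$ on the $i$-th piece and 0 elsewhere. On $\widehat X$ put $z=0$ and $q_v=\delta\min(1,|V|\lambda_v)$, where the $\lambda_v$ are the barycentric coordinates. At $o$, put $z=1$ and $q_v=0$. These functions are 1-regular.

We have $u=\delta$ and $\alpha>0$. On $\widehat X$ we have $Q=\delta$, and $L$ consists of vertices with positive barycentric coordinate. So (5) holds, for every $t$.

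*Other refutations give maps.* Suppose $Ax(\mathcal Y)\notin\Lambda_{\mathcal X}$. For some $k$ it has $k$-regular refutations with arbitrarily small $t$. Choose one with $mkt^2\le\delta/8$.

We first check that $u\ge\delta$ and that each $E_j$ is positive somewhere on $\widehat X$. This is immediate in the first case. In the second, $u<\delta$ would imply $z\oplus z<\delta$ everywhere. Then $\Diamond z=u/2$, contrary to $\alpha>0$. Furthermore, $\Diamond(U\oplus E_j)>u\ge\delta$ requires a world other than $o$ with $E_j>0$.

By (5), the disjoint open sets $\{E_j>0\}$ cover $\widehat X$. Each piece $X_i$ is connected, so it lies in exactly one of them, with index $s(i)$. By the preceding paragraph, $s$ is onto.

Next we remove the small jumps of the $q_v$. Write $q_v^i$ for the restriction to the $i$-th piece. We define a continuous real function $\bar q_v$ on $X$, piece by piece, so that
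$$|\bar q_v-q_v^i|\le(i-1)kt^2\quad\text{on }X_i.$$
At stage $i$, this bound already holds on $X_i\cap(X_1\cup\dots\cup X_{i-1})$. Tietze's theorem extends the difference to $X_i$ with the same bound. All errors are thus at most $\delta/8$.

Put $\mu_v=(\bar q_v-\max_{v'}\bar q_{v'}+\delta/4)^+$. The sum of the $\mu_v$ is everywhere positive. If $x\in X_i$ and $\mu_v(x)>0$, then $q_v>Q-\delta/2\ge Q-u/2$ at the $i$-th copy of $x$. So $v$ belongs to the leading set there, which is a simplex of $Y_{s(i)}$. The functions $\mu_v/\sum_{v'}\mu_{v'}$ are therefore the barycentric coordinates of a continuous map $f:X\to Y$ with $f(X_i)\subseteq Y_{s(i)}$. ∎

This proves Theorem 5.2. We draw two consequences.

**Theorem 5.5** *Both $MVS5(Ł)$ and $MVKD45(Ch)$ have $2^{\aleph_0}$ extensions.*

*Proof:* For $n\ge2$, let $\mathcal X_n$ be the cover of the triangulated boundary of $[0,1]^n$ by its $2n$ facets. Two facets are disjoint iff they are opposite.

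Suppose $\mathcal X_n\to\mathcal X_{n'}$, by means of $f$ and $s$. Facets sent by $s$ to opposite facets must be disjoint, hence opposite. Given a target facet, choose a preimage of its opposite. Every preimage of the given facet is opposite to the chosen one, so there is only one. Thus $s$ is bijective and $n=n'$.

By Theorem 5.2, the logics $\Lambda_0+\{Ax(\mathcal X_n):n\in I\}$, for $I\subseteq\{2,3,\dots\}$, are pairwise distinct. ∎

**Theorem 5.6** *Both $MVS5(Ł)$ and $MVKD45(Ch)$ have an undecidable extension by a single axiom.*

*Proof:* By the Novikov–Boone theorem there is a finitely presented group $\Gamma$ with undecidable word problem; see [Rotman, 95]. Let it have $n$ generators. Form a bouquet $R$ of $n$ circles, each divided into three arcs, with the base point among the endpoints. Number the closed arcs $1,\dots,3n$, and choose $j$ interior points on the $j$-th arc.

Suppose $Z$ is obtained by attaching finitely many discs to $R$ along words in the generators. Triangulate it so that the arcs are subcomplexes and the chosen points are vertices. This can be done effectively. Let $\mathcal C(Z)$ be the cover consisting of $Z$ itself, the arcs and the chosen points.

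Let $Y$ be obtained by attaching discs along the relators, so that its fundamental group is $\Gamma$. For a non-empty word $w$, let $X_w$ be obtained by attaching one disc along $w$. We claim that
$$\mathcal C(X_w)\to\mathcal C(Y)\quad\text{iff}\quad w=1\text{ in }\Gamma.$$

If $w=1$, the identity map of $R$ extends over the disc, and this is the required map.

Conversely, let $f,s$ be given. The two covers have the same finite intersection graph. The map $s$ is a bijection of its vertices that preserves edges, so it is an automorphism. The whole complex is the only vertex adjacent to all others. The chosen points are the vertices of degree 2, and the $j$-th arc is adjacent to exactly $j$ of them. So $s$ fixes every arc.

Hence $f$ maps each arc into itself. It fixes the endpoints, each of which is the intersection of two arcs. Its restriction to $R$ is therefore homotopic to the identity, relative to the base point. As $w$ is null-homotopic in $X_w$, it is null-homotopic in $Y$. This proves the claim.

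By Theorem 5.2, the logic $\Lambda_0+Ax(\mathcal C(Y))$ contains $Ax(\mathcal C(X_w))$ iff $w=1$ in $\Gamma$. So it is undecidable. ∎

*Proof of Theorem 1.1:* The tame cases are Theorems 3.6 and 4.1. Theorems 5.5 and 5.6 show that $MVS5(Ł)$ and $MVKD45(Ch)$ are wild. If $P$ is not finite-valued, then by (F1) the logic $MVKD45(Ch)$ is $MVKD45(P)$ with Chang's axiom added. Two axioms can be replaced by their conjunction, so $MVKD45(P)$ is wild too. ∎

## 6 CONCLUDING REMARKS AND OPEN PROBLEMS

We have found exactly which Łukasiewicz logics preserve the finite axiomatizability and decidability of all extensions of $S5$ and $KD45$. Some consequences and questions follow.

(1) In each wild case, no algorithm decides whether two formulas axiomatize the same extension. It suffices to compare the axiom of the undecidable extension with its conjunctions with the formulas $Ax(\mathcal C(X_w))$.

(2) The undecidable extension of $MVS5(Ł)$ is incomplete with respect to its real-valued $S5$-frames. If such a frame refutes $Ax(\mathcal X)$, then $\bigvee_iE_i$ has a positive real minimum, so suitable multiples of the $E_i$ are characteristic functions of a partition. For any $\mathcal Y$ with equally many pieces, we can then refute $Ax(\mathcal Y)$ by making $q_v=1$ for just one vertex of $Y_i$ on the $i$-th part, and $q_v=0$ otherwise. Hence these frames validate every $Ax(\mathcal C(X_w))$, also when $w\ne1$.

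(3) Lemma 3.5 gives an algorithm for each extension of a tame logic, but no complexity bound. What is the complexity of the extensions of $MVS5(P)$ for $P\ne Ł$?

(4) Our undecidable extensions use many atoms. How few suffice in their axioms?

## References

[Bezhanishvili & Hodkinson, 04] N. Bezhanishvili, I. Hodkinson. All normal extensions of S5-squared are finitely axiomatizable. *Studia Logica* 78, 2004.

[Castaño, Díaz Varela & Savoy, 24] D. Castaño, J. P. Díaz Varela, G. Savoy. Strong standard completeness theorems for S5-modal Łukasiewicz logics. arXiv:2408.04757, 2024.

[Cignoli, D'Ottaviano & Mundici, 00] R. Cignoli, I. D'Ottaviano, D. Mundici. *Algebraic Foundations of Many-Valued Reasoning*. Kluwer, 2000.

[Cimadamore & Díaz Varela, 11] C. Cimadamore, J. P. Díaz Varela. Monadic MV-algebras are equivalent to monadic ℓ-groups with strong unit. *Studia Logica* 98, 2011.

[Cimadamore & Díaz Varela, 14] C. Cimadamore, J. P. Díaz Varela. Monadic MV-algebras I: a study of subvarieties. *Algebra Universalis* 71, 2014.

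[Di Nola & Grigolia, 04] A. Di Nola, R. Grigolia. On monadic MV-algebras. *Annals of Pure and Applied Logic* 128, 2004.

[Di Nola, Grigolia & Lenzi, 18] A. Di Nola, R. Grigolia, G. Lenzi. On the lattice of the subvarieties of monadic MV(C)-algebras. *Journal of Applied Logics* 5, 2018.

[Di Nola & Lettieri, 94] A. Di Nola, A. Lettieri. Perfect MV-algebras are categorically equivalent to abelian ℓ-groups. *Studia Logica* 53, 1994.

[Fine, 71] K. Fine. The logics containing S4.3. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 17, 1971.

[Hájek et al., 94] P. Hájek, D. Harmancová, F. Esteva, P. Garcia, L. Godo. On modal logics for qualitative possibility in a fuzzy setting. *Proceedings of UAI*, 1994. arXiv:1302.6813.

[Hatcher, 02] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[Higman, 52] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.

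[Isard, 77] S. Isard. A finitely axiomatizable undecidable extension of K. *Theoria* 43, 1977.

[Jankov, 68] V. A. Jankov. Constructing a sequence of strongly independent superintuitionistic propositional calculi. *Soviet Mathematics Doklady* 9, 1968.

[Komori, 81] Y. Komori. Super-Łukasiewicz propositional logics. *Nagoya Mathematical Journal* 84, 1981.

[Nagle & Thomason, 85] M. C. Nagle, S. K. Thomason. The extensions of the modal logic K5. *Journal of Symbolic Logic* 50, 1985.

[Rotman, 95] J. J. Rotman. *An Introduction to the Theory of Groups*, 4th edition. Springer, 1995.

[Rutledge, 59] J. D. Rutledge. *A Preliminary Investigation of the Infinitely Many-Valued Predicate Calculus*. PhD thesis, Cornell University, 1959.

[Schmitt, 82] P. H. Schmitt. *Model Theory of Ordered Abelian Groups*. Habilitationsschrift, Heidelberg, 1982.

[Scroggs, 51] S. J. Scroggs. Extensions of the Lewis system S5. *Journal of Symbolic Logic* 16, 1951.

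[Zadeh, 78] L. A. Zadeh. Fuzzy sets as a basis for a theory of possibility. *Fuzzy Sets and Systems* 1, 1978.
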